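# Sharp Over-specification Thresholds for Softmax Gating Multinomial Logistic Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood in a softmax gating mixture of $k_*$ multinomial logistic experts with $K$ classes, fitted with $k\ge k_*$ experts. The known rates carry logarithmic factors and rest on an inverse bound that fails without further hypotheses. For almost every true parameter and all $k<Kk_*+\min\{K,k_*-2\}$, we prove that the Hellinger distance is equivalent to an explicit Voronoi loss. This gives the rate $n^{-1/4}$ for each fitted expert and $n^{-1/2}$ for aggregated experts and gates, with no logarithms. At $k=K(k_*+1)$ the experts of every true model cease to be identifiable, so our range is exact whenever $k_*\ge K+2$. For the gating parameters the exact threshold is $2k_*$. A sine or cosine gate removes the limit on $k$ for expert estimation. Finally, order selection recovers all parameters at rate $n^{-1/2}$ with the standard gate, even when some expert slopes vanish.

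## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate (Jacobs et al., 1991). Parameter estimation rates for Gaussian experts were studied by Ho et al. (2022) and Nguyen et al. (2023).

For classification, the reference work is Nguyen, Akbarian, Nguyen and Ho (2024), hereafter NANH. Their main result, Theorem 3.1, bounds a Voronoi loss by the Hellinger distance when no expert is constant. It yields the rates $(\log n/n)^{1/2}$ and $(\log n/n)^{1/4}$ for experts fitted once and more than once. For constant experts they report rates slower than any polynomial, and propose a modified gate. Tran et al. (2026) state the same inverse bound for polynomial features and merge fitted atoms to reach $(\log n/n)^{1/2}$. Pham et al. (2026) consider sigmoid gates, and Yan et al. (2026) consider two experts of which one is known.

Zhang and Zhang (2026) observed, for Gaussian experts, that duplicating every expert with a shifted gate breaks inverse bounds of this kind. A categorical response allows something worse: different *experts* can produce the same conditional law. We determine when this happens and prove stronger rates where it does not.

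**Problem Setup.** Let $K,k_*\ge2$, and let $X\in\mathbb R^d$ have a Lebesgue density with bounded support. A mixing measure $G=\sum_i e^{\beta_{0i}}\delta_{(\beta_{1i},\eta_i)}$ has expert parameters $\eta_i=(a_{is},b_{is})_{s\in[K]}$, with $a_{iK}=0$ and $b_{iK}=0$. Put
$$m_i(x)=e^{\beta_{0i}+\beta_{1i}^\top x},\quad D=\sum_im_i,\quad p_i=m_i/D,\quad h_i(x)=(a_{is}+b_{is}^\top x)_{s\in[K]}.$$
The vector of class probabilities is
$$g_G=\sum_ip_if_i,\qquad f_i=\mathrm{Softmax}(h_i).$$
The class $\mathcal O_k(\Theta)$ consists of the measures given by at most $k$ parameter vectors in a compact set $\Theta$. We observe $n$ independent pairs $(X,Y)$ with $Y\mid X\sim g_{G_*}$. The true measure has $k_*$ atoms in $\Theta$ with distinct experts, and $m^*_{k_*}=1$. Stars mark true quantities.

Expert $j$ is *collapsed* if all $b^*_{js}$ vanish, and *active* otherwise. As in NANH, *Regime 1* means that all experts are active, and *Regime 2* that some expert is collapsed.

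**Maximum Likelihood Estimation.** The MLE $\widehat G_{n,k}$ maximizes the conditional log-likelihood $\ell_n$ over $\mathcal O_k(\Theta)$.

**Main Challenges.** At a fixed input, a mixture of categorical laws is just another categorical law. All information therefore comes from the dependence on $x$. Gates and experts are both ratios of exponential sums, so a fitted gate can cancel the denominator of a true expert. We must count how many atoms such a cancellation needs.

**Contribution.** Let
$$\kappa:=Kk_*+\min\{K,\,k_*-2\}.$$
Table 1 summarizes the results, which hold under the generic condition of Definition 2.1. NANH assume neither such a condition nor a bound on $k$. Proposition 3.3 shows that neither can be omitted.

*Table 1. Rates in probability. None has a logarithmic factor.*

| Gate and regime | Fitted experts | Result |
|---|---|---|
| Standard, Regime 1 | $k<2k_*$ | All parameters: $n^{-1/2}$ if fitted once, otherwise $n^{-1/4}$ |
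| Standard, Regime 1 | $2k_*\le k<\kappa$ | Experts: $n^{-1/4}$; aggregated gates and experts: $n^{-1/2}$ |
| Standard, either regime | $k\ge K(k_*+1)$ | Experts not identifiable |
| Sine or cosine, Regime 1 | any $k$ | As in the second row |
| Either gate, Regime 2 | $k>k_*$ | Collapsed experts not identifiable |
| Standard, either regime, order selected | any $k$ | All parameters: $n^{-1/2}$ |

**Practical Implications.** Fitted gate slopes need not be interpretable once $k\ge2k_*$, whereas fitted experts tolerate over-specification by a factor of about $K$. Collapsed experts call for order selection rather than a different gate.

**Outline.** Section 2 treats identifiability and density estimation. Sections 3 and 4 treat the standard and modified gates. Full proofs are in the appendices.

**Notations.** We write $\|F\|_1=\mathbb E\|F(X)\|$, $\sigma$ for the logistic function, and $e_s$ for coordinate vectors. The total variation and Hellinger distances between the joint laws of $(X,Y)$ are $V(G,G_*)$ and $H(G,G_*)$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $G$. An *exponential polynomial* is a finite sum $\sum_\gamma P_\gamma(x)e^{\gamma^\top x}$ with real polynomials $P_\gamma$ and real vectors $\gamma$.

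## 2 Preliminaries

**Definition 2.1.** $G_*$ is *non-resonant* if it has an active expert and the vectors $\beta^*_{1j}$ ($j<k_*$) and $b^*_{js}$ ($j$ active, $s<K$) are linearly independent over $\mathbb Q$.

This excludes countably many proper subspaces. It therefore holds for almost every parameter, even when $d=1$.

Call $G$ a *replica* of $G_*$ if its atoms split into non-empty groups $\mathcal C_{vj}$, for $v\in[q]$ and $j\in[k_*]$, such that
$$\eta_i=\eta_j^*,\qquad m_i=w_iQ_vm_j^*\quad(i\in\mathcal C_{vj}),\qquad\sum_{i\in\mathcal C_{vj}}w_i=1.\tag{1}$$
Here $w_i>0$, and the $Q_v$ are exponentials of affine functions with distinct slopes. A replica has at least $qk_*$ atoms.

**Proposition 2.2 (Identifiability).** *Let $G_*$ be non-resonant, and let $G\in\mathcal O_k(\Theta)$ satisfy $g_G=g_{G_*}$ almost surely. Then $G$ is a replica of $G_*$ in each of these cases:*

1. *Regime 1 with $k<\kappa$;*
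2. *Regime 2 with $k\le k_*$;*
3. *Regime 1 with a free modified gate (Section 4) and any $k$.*

**Proposition 2.3 (Density Estimation Rate).** *For every $k\ge k_*$ and every $G_*$, we have $V\asymp H$ on $\mathcal O_k(\Theta)$ and*
$$\mathbb P\Big(H(\widehat G_{n,k},G_*)>C\sqrt{(1+u)/n}\Big)\le e^{-u},\qquad u\ge0.$$
*The constants do not depend on $G_*$.*

The proofs are in Appendices C and B respectively. The averaged conditional Hellinger distance used by NANH lies between $V/\sqrt2$ and $H$, so it may replace either one below.

**Voronoi-based Loss.** We use Voronoi cells (Manole and Ho, 2022), formed from the expert parameters alone. Let $\mathcal C_j$ contain the atoms $i$ whose nearest true expert is $\eta^*_j$, with ties going to the smallest $j$. Define
$$\mathcal L(G,G_*)=\sum_{j=1}^{k_*}\bigg\{\Big\|\sum_{i\in\mathcal C_j}p_i-p_j^*\Big\|_1+\Big\|\sum_{i\in\mathcal C_j}p_i(h_i-h_j^*)\Big\|_1+\sum_{i\in\mathcal C_j}\|\eta_i-\eta_j^*\|^2\bigg\}.$$

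NANH use cells $\mathcal C'_j$ formed from $\theta=(\beta_1,\eta)$. Up to constants, their loss is
$$\mathcal D_2=\sum_j\Big|\sum_{i\in\mathcal C'_j}e^{\beta_{0i}}-e^{\beta^*_{0j}}\Big|+\sum_j\sum_{i\in\mathcal C'_j}e^{\beta_{0i}}\|\theta_i-\theta_j^*\|^{\min\{|\mathcal C'_j|,2\}}.$$
A common translation of the fitted $(\beta_{0i},\beta_{1i})$ leaves $g_G$ unchanged. We write $\overline{\mathcal D}_2$ for the infimum of $\mathcal D_2$ over these translations.

## 3 Standard Softmax Gating Multinomial Logistic MoE

### 3.1 Regime 1 of Expert Parameters

**Theorem 3.1 (Parameter Estimation Rate).** *Let $G_*$ be non-resonant and in Regime 1, and let $k_*\le k<\kappa$. Then*
$$H(G,G_*)\asymp\mathcal L(G,G_*)\qquad\text{for all }G\in\mathcal O_k(\Theta).\tag{2}$$
*The constants are uniform over true measures with $k_*$ atoms in a neighbourhood of $G_*$. Consequently,*
$$\mathbb P\Big(\mathcal L(\widehat G_{n,k},G_*)>C\sqrt{(1+u)/n}\Big)\le e^{-u},\qquad u\ge0.$$

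By uniformity, (2) holds on an open set of true parameters of full measure. Every fitted expert lies within $O_P(n^{-1/4})$ of a true one. The total gate probability of each cell, and its gate-weighted mean logit, converge at rate $n^{-1/2}$. Since (2) is two-sided, every loss bounded by $H$ is also bounded by a multiple of $\mathcal L$.

**Corollary 3.2.** *If in addition $k<2k_*$, then $\overline{\mathcal D}_2\lesssim H$. Hence $\overline{\mathcal D}_2(\widehat G_{n,k},G_*)=O_P(n^{-1/2})$.*

The next result shows that the hypotheses are needed. In each construction $\Theta$ is assumed to contain the atoms used. Part (a) is the construction of Zhang and Zhang (2026).

**Proposition 3.3 (Sharpness).** *In each case below there is $G\in\mathcal O_k(\Theta)$ with $g_G=g_{G_*}$ and the stated property.*

- *(a) For every $G_*$ and $k\ge2k_*$: $\overline{\mathcal D}_2(G,G_*)>0$.*
- *(b) For every $G_*$ and $k\ge K(k_*+1)$: a prescribed true expert is absent from $G$.*
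- *(c) For $K=k_*=2$, $k=4$ and every non-resonant $G_*$ in Regime 1: both true experts are absent.*
- *(d) For $K=k_*=k=2$ and some resonant $G_*$ in Regime 1: both true experts are absent.*

Thus the range in Corollary 3.2 is always exact. The range in Theorem 3.1 is exact when $k_*\ge K+2$, and when $K=k_*=2$.

### 3.2 Regime 2 of Expert Parameters

A collapsed expert is a constant probability vector $c$. Write $c=(c^++c^-)/2$ with nearby vectors $c^\pm\ne c$, and give each of them half of its gate. This leaves $g_{G_*}$ unchanged, so the expert is not identifiable once $k>k_*$. The construction also works with transformed gate inputs. In particular, the inverse bound in Theorem 4.4 of NANH fails in Regime 2.

Surplus atoms can be removed by likelihood-based order selection, a standard device (see Keribin, 2000). Let
$$\widehat k=\min\big\{r\in[k]:\ \ell_n(\widehat G_{n,r})\ge\ell_n(\widehat G_{n,k})-\log n\big\}.$$

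**Theorem 3.4 (Parametric Rate in Both Regimes).** *Let $G_*$ be non-resonant, in either regime. Then (2) holds for $k=k_*$. For every $k\ge k_*$ there is $c>0$ such that*
$$\mathbb P(\widehat k\ne k_*)\lesssim n^{-c},\qquad\overline{\mathcal D}_2(\widehat G_{n,\widehat k},G_*)=O_P(n^{-1/2}).$$

All parameters, including those of collapsed experts, are therefore estimated at rate $n^{-1/2}$, up to relabelling and gate translation. This is a statement at a fixed $G_*$, so it does not conflict with lower bounds over all of $\mathcal O_k(\Theta)$.

### 3.3 Proof Sketches

**Global structure.** Non-resonance lets us treat all true logits as independent variables. Suppose the fitted gate is constant along some direction in the logits of a true expert. A pole comparison then forces fitted atoms to supply at least that expert's gate probability. Otherwise the fitted gate slopes project onto a polytope with at least $K$ vertices, and each vertex costs $k_*$ atoms. Analysing the near-equality case gives $\kappa$.

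**Local structure.** As in NANH, we normalize a sequence that violates the bound and pass to a limit. The limiting terms can be linearly dependent. We eliminate them using the positivity of the second-order terms.

## 4 Modified Softmax Gating Multinomial Logistic MoE

The modified gate of NANH uses $m_i=\exp(\beta_{0i}+\beta_{1i}^\top M(x))$.

**Definition 4.1.** A bounded map $M:\mathbb R^d\to\mathbb R^d$ is *free* if no non-zero exponential polynomial on $\mathbb R^{2d}$ vanishes almost surely at $(M(X),X)$.

**Example.** The coordinatewise sine is free. If $E(\sin x,x)=0$ almost surely, then this holds for all $x$ by analyticity. Hence $E(\sin x,\cdot)$ vanishes on $x+2\pi\mathbb Z^d$. A non-zero exponential polynomial in one variable has finitely many real zeros. Arguing one coordinate at a time gives $E=0$ on $[-1,1]^d\times\mathbb R^d$, and so everywhere. The same proof applies to the cosine.

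**Theorem 4.2.** *With a free modified gate, Theorem 3.1 holds for every $k\ge k_*$.*

## 5 Discussion

For generic parameters in Regime 1, the standard gate has two thresholds. Gating parameters are lost at $2k_*$ fitted experts, and the experts themselves are lost between $\kappa$ and $K(k_*+1)$.

**Technical novelty.** Treating exponential sums as Laurent polynomials goes back to Ritt (1927). Identifying sigmoid networks from their poles is due to Fefferman (1994). The removal of the logarithm uses a normalized likelihood inequality in the manner of Gassiat (2002). The new ingredients are the atom count in Appendix C, the matching construction, and the inverse bound around all replicas.

**Limitation and future directions.** For $k_*\le K+1$, apart from $K=k_*=2$, we leave the values $\kappa\le k<K(k_*+1)$ undecided. For two classes, the only such case is $(k_*,k)=(3,7)$. We do not classify resonant parameters. Freeness is stronger than the condition on $M$ in NANH, and it excludes $\tanh$.

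# Supplementary Material

Appendix A uses Appendices B and C, which do not depend on it. Two conventions apply throughout.

**Covariate.** For a free modified gate we take $(M(X),X)$ as the covariate and still denote it by $X$. Gate slopes then lie in $\mathbb R^d\times\{0\}$, and expert slopes in $\{0\}\times\mathbb R^d$. For either gate, $X$ is bounded and no non-zero exponential polynomial vanishes almost surely at $X$.

**Lifting.** Given $G$ and a non-resonant $G_*$, extend the vectors of Definition 2.1 to a $\mathbb Q$-basis $\gamma_1,\dots,\gamma_N$ of the rational span of all slopes. Inside exponentials, replace $\gamma_r^\top x$ by an independent variable $y_r$. Leave polynomial factors as functions of $x$.

Distinct exponentials are linearly independent over the polynomials. So, after clearing denominators, an almost sure identity becomes an identity for all $(x,y)$, with rational slopes in $y$.

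After translating $y$, the gate logits $t=(\log m_j^*)_j$ and the active logit vectors $h_j^*$ are disjoint *blocks* of coordinates. We identify block $h^*_j$, called block $j$, with $\mathbb R^K$ modulo constants, and treat $t$ likewise. We use the following fact repeatedly:

(F) Along a line in a non-zero direction of a block, each coordinate of the softmax of that block tends to zero at one of the two ends.

Block $j$ is *flat* if all fitted $m_i$ have the same slope along some non-zero direction in it. This direction can be taken to be an integer vector. Otherwise the block is *full*. For the modified gate, we choose the basis as a union of bases for gate slopes and for expert slopes. Every expert block is then flat.

## A Proofs for Convergence Rates of Parameter Estimation

### A.1 Proof of Theorems 3.1 and 4.2

We prove $V\asymp\mathcal L$ in all three cases of Proposition 2.2. Proposition 2.3 then gives (2) and the tail bound.

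A first-order Taylor expansion of the softmax in
$$g_G-g_{G_*}=\sum_j\Big[\Big(\sum_{i\in\mathcal C_j}p_i-p_j^*\Big)f_j^*+\sum_{i\in\mathcal C_j}p_i(f_i-f_j^*)\Big]\tag{3}$$
gives $V\lesssim\mathcal L$.

Suppose the uniform reverse bound fails. Then there are $G_n$ and $G_{*n}\to G_*$ such that $V(G_n,G_{*n})/\mathcal L_n\to0$, where $\mathcal L_n=\mathcal L(G_n,G_{*n})>0$. Pass to a subsequence on which the atoms of $G_n$ converge. Since $\mathcal L_n$ is bounded, the limit $G$ satisfies $g_G=g_{G_*}$, so it is a replica (1). Thus $\mathcal C_j=\bigcup_v\mathcal C_{vj}$ eventually, and $\mathcal L_n\to0$.

**Step 1: the limiting identity.** Suppressing $n$, put $R_j=\sum_{i\in\mathcal C_j}m_i/m_j^*$ and $\bar R=\sum_jp_j^*R_j=D/D_*$. Then
$$\sum_{i\in\mathcal C_j}p_i-p_j^*=p_j^*\,\frac{R_j-\bar R}{\bar R},\qquad\text{so}\qquad\|R_j-R_{j'}\|_1\lesssim\mathcal L.\tag{4}$$
By Lemma B.1, along a further subsequence,
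$$\frac{R_j-R_1}{\mathcal L_n}\to\sum_vQ_vr_{vj},\qquad\sum_{i\in\mathcal C_{vj}}\frac{m_i}{m_j^*}\,\frac{h_i-h_j^*}{\mathcal L_n}\to Q_v\rho_{vj},\qquad\frac{h_i-h_j^*}{\sqrt{\mathcal L_n}}\to\delta_i\quad(i\in\mathcal C_j),$$
locally uniformly. Here $r_{vj}$, $\rho_{vj}$ and $\delta_i$ are polynomial in $x$, $r_{v1}=0$, and the last coordinates of $\rho_{vj}$ and $\delta_i$ vanish. If $\mathcal C_{vj}=\{i\}$, the second limit forces $\delta_i=0$.

These polynomials cannot all vanish, because the terms of $\mathcal L_n/\mathcal L_n$ sum to one. We reach a contradiction by showing that they do.

Expand (3) to second order; the remainder is $o(\mathcal L_n)$. Dividing by $\mathcal L_n$, passing to the limit and lifting gives
$$\sum_{v,j}Q_v\,p_j^*\,T_{vj}=0.\tag{5}$$
With $f=f_j^*$ and $\bar r_v=\sum_{j'}p_{j'}^*r_{vj'}$, the coordinates of $T_{vj}$ are
$$T_{vjs}=f_s\Big\{r_{vj}-\bar r_v+\rho_{vjs}-f^\top\rho_{vj}+\tfrac12\sum_{i\in\mathcal C_{vj}}w_i\big[(\delta_{is}-f^\top\delta_i)^2-\mathrm{Var}_f(\delta_i)\big]\Big\}.$$
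From now on $x$ is fixed and arbitrary, so the braces are bounded in $y$.

**Step 2: a claim.** *Let $j$ be active. Suppose the $Q_v$ with $v\in\mathcal V$ share their slope along a non-zero direction $\xi$ in block $j$. Put $\omega_v=Q_v/\sum_{v'\in\mathcal V}Q_{v'}$. If $U=\sum_{\mathcal V}\omega_vT_{vj}$ is constant along $\xi$, then $\sum_{\mathcal V}Q_v(r_{vj}-\bar r_v)=0$, and $\rho_{vj}=\delta_i=0$ for all $v\in\mathcal V$ and $i\in\mathcal C_{vj}$.*

By (F), $U=0$. Summing its coordinates gives the first assertion. The equation $U_s/f_s=U_K/f_K$ reads
$$\sum_{v\in\mathcal V}\omega_v\Big[\rho_{vjs}+\sum_{i\in\mathcal C_{vj}}w_i\big(\tfrac12\delta_{is}^2-\delta_{is}f^\top\delta_i\big)\Big]=0.\tag{6}$$
Let $\dot f$ be the derivative of $f$ along $\xi$. Differentiate (6) along $\xi$, multiply by $\dot f_s$, and sum over $s$. This gives $\sum_{v,i}\omega_vw_i(\dot f^\top\delta_i)^2=0$.

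Hence $\dot f^\top\delta_i=\mathrm{Cov}_f(\xi,\delta_i)=0$ for every $f$ in the open simplex, and by continuity in its closure. Taking $f$ uniform on two classes shows that $\delta_{is}=\delta_{is'}$ whenever $\xi_s\ne\xi_{s'}$. As $\xi$ is not constant, all coordinates of $\delta_i$ agree, so $\delta_i=0$. Now (6) gives $\rho_{vj}=0$, since the $Q_v$ are linearly independent.

**Step 3: all active blocks are flat.** By (5), the claim applies to each active $j$ with $\mathcal V=[q]$. For such $j$,
$$\sum_vQ_vr_{vj}=\sum_vQ_v\bar r_v.$$
In Regime 1 the left side is therefore independent of $j$. It vanishes for $j=1$, so all $r_{vj}$ vanish, and we have the contradiction.

In Regime 2 we have $k=k_*$, so $q=1$ and every $\delta_i=0$. The identity $r_{1j}=\bar r_1$ holds for some active $j$ and all $p^*$, so all $r_{1j'}$ are equal, hence zero. Only collapsed experts remain in (5). Their $T_{1j}$ do not depend on $y$, so each vanishes, which gives $\rho_{1j}=0$.

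**Step 4: some block is full.** This can occur only in case 1 of Proposition 2.2. There $qk_*\le k<(K+1)k_*$, so $q\le K$. Say block 1 is full. Then $q=K$, and the slopes of the $Q_v$ in block 1 are affinely independent.

Fix $v$. Divide (5) by $Q_v$ and go to infinity in a direction of block 1 along which $Q_v$ dominates. The limit shows that, for $j\ge2$, $T_{vj}$ is constant along block $j$. The claim with $\mathcal V=\{v\}$ eliminates $\rho_{vj}$ and the corresponding $\delta_i$. It also gives $r_{v2}=\bar r_v$ for all $p^*$, so every $r_{vj}$ vanishes.

We are left with $\sum_vQ_vT_{v1}=0$, which implies (6) for $j=1$ and $\mathcal V=[K]$. Since $|\mathcal C_1|\le k-K(k_*-1)<2K$, one group, say $\mathcal C_{11}$, is a singleton. Its bracket in (6) is just $\rho_{11s}$.

Choose $\xi$ in block 1 along which $Q_2,\dots,Q_K$ share a slope and $Q_1$ has a larger one. Going to infinity along $\xi$ in (6) gives $\rho_{11}=0$, so $T_{11}=0$. The claim with $\mathcal V=\{2,\dots,K\}$ eliminates everything else. ∎

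### A.2 Proof of Corollary 3.2

We show that $\overline{\mathcal D}_2\lesssim\mathcal L$ for $k<2k_*$, in either regime. Since $\overline{\mathcal D}_2$ is bounded, we may assume that $\mathcal L$ is small. All cells are then non-empty, so some $\mathcal C_{j_0}$ is a singleton.

Translate the fitted gates so that $R_{j_0}=1$. By (4) and Lemma B.1, the value, gradient and Laplacian of $R_j-1$ at the origin are $O(\mathcal L)$. That is,
$$\Big|\sum_{\mathcal C_j}e^{\beta_{0i}}-e^{\beta_{0j}^*}\Big|+\Big\|\sum_{\mathcal C_j}e^{\beta_{0i}}(\beta_{1i}-\beta_{1j}^*)\Big\|+\sum_{\mathcal C_j}e^{\beta_{0i}}\|\beta_{1i}-\beta_{1j}^*\|^2\lesssim\mathcal L.$$
In particular $\mathcal C'_j=\mathcal C_j$. The third term of $\mathcal L$ bounds the squared expert errors. For a singleton cell, the second term bounds $\|\eta_i-\eta^*_j\|$ up to a constant. This covers every term of $\mathcal D_2$. ∎

### A.3 Proof of Proposition 3.3

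(a) Give each true expert the two gates $m_j^*/2$ and $e^{\gamma^\top x}m_j^*/2$, with $\gamma\ne0$. This is a replica, so $g_G=g_{G_*}$. Translations preserve the distances between its $2k_*$ distinct points $\theta_i$. One of these points therefore stays a fixed distance from all true points. Either its weight is bounded below, or the total mass is small. Both alternatives bound $\mathcal D_2$ away from zero.

(b) Let $u=\exp(h_1^*)$ coordinatewise and $Z=\sum_su_s$. For $0<\epsilon<1$, define $u^\pm$ by $u^\pm_1=(1\pm\epsilon)u_1/2$ and $u^\pm_s=u_s/2$ for $s>1$. For each $s\in[K]$, take these $k_*+1$ atoms:

- for each sign, the gate $m_1^*u_s^\pm$ with the expert $u^\pm/\sum_\ell u^\pm_\ell$;
- for each $j\ge2$, the gate $m_j^*u_s$ with the expert $f_j^*$.

Since $u^++u^-=u=Zf_1^*$, we get $D=ZD_*$ and $\sum_im_if_i=Z\sum_jm_j^*f_j^*$. Thus $g_G=g_{G_*}$, and $f_1^*$ is absent.

(c) Write the true logits as scalars $t,h_1,h_2$. Take the gates $e^{h_1+h_2},\,1,\,e^{h_1},\,e^{h_2}$ with the expert logits $h_1+h_2,\ h_1+h_2,\ t,\ -t$. The probability of class 1 is
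$$\frac{e^{h_1+h_2}+e^{h_1}\sigma(t)+e^{h_2}\sigma(-t)}{(1+e^{h_1})(1+e^{h_2})}=\sigma(t)\sigma(h_1)+\sigma(-t)\sigma(h_2).$$
By non-resonance, no fitted expert is a true one.

(d) The function $\sigma(t)\sigma(h)+\sigma(-t)\sigma(-h)$ is symmetric in $(t,h)$. Take $t=x_1$ and $h=2x_1$, and exchange their roles. ∎

### A.4 Proof of Theorem 3.4

Section A.1 proves (2) for $k=k_*$. Let $S_n$ be as in Appendix B. Outside an event of probability $O(n^{-c})$, we have $nS_n^2/2\le\log n$. By (7), $\ell_n(\widehat G_{n,k})\le\ell_n(G_*)+\log n$, so $\widehat k\le k_*$.

By Proposition 2.2 and compactness, $H(\cdot,G_*)\ge H_0>0$ on $\mathcal O_{k_*-1}(\Theta)$. For large $n$, (7) gives $\ell_n(G)-\ell_n(G_*)\le-nH_0^2<-\log n$ on this class. Hence $\widehat k=k_*$. Now apply Proposition 2.3, (2) and Section A.2 to $\widehat G_{n,k_*}$. ∎

## B Proofs for Convergence Rates of Density Estimation

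**Lemma B.1.** *Let $\mathcal E$ consist of the sums $\sum_{i\le L}P_i(x)e^{\gamma_i^\top x}$, with $L$ fixed, $P_i$ affine and $\gamma_i$ in a fixed ball. Suppose that $E_n\in\mathcal E$, that $\|E_n\|_1$ is bounded, and that the exponents converge. Let $E_{n,\gamma}$ collect the terms whose exponents tend to $\gamma$. Along a subsequence, each $E_{n,\gamma}$ converges, locally uniformly with all derivatives, to a polynomial times $e^{\gamma^\top x}$.*

*Consequently, $\|E\|_{C^r(B)}\lesssim\|E\|_1$ on $\mathcal E$, for each $r$ and each cube $B$.*

*Proof.* For each coordinate $l$, $E_{n,\gamma}$ is annihilated by $\prod_i(\partial_l-\gamma^n_{il})^2$, the product running over its terms. Let $\Phi_{n,\gamma}$ list its derivatives of order below $2L$ in each variable. Then $\partial_l\Phi_{n,\gamma}=A^n_l\Phi_{n,\gamma}$, where the matrices $A_l^n$ are polynomial in the exponents and so converge. Therefore
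$$\Phi_{n,\gamma}(x)=\Big(\prod_le^{x_lA_l^n}\Big)\Phi_{n,\gamma}(0).$$
If $\mu_n=\max_\gamma\|\Phi_{n,\gamma}(0)\|$ is bounded, a subsequence converges as stated. Each limit is annihilated by all $(\partial_l-\gamma_l)^{2L}$, so it has the stated form.

If instead $\mu_n\to\infty$ along a subsequence, apply this argument to $E_n/\mu_n$. The limit is a non-zero exponential polynomial that vanishes almost surely, which is impossible. The norm comparison follows by contradiction. ∎

**Proof of Proposition 2.3.** Over a common denominator, each coordinate of $g_G-g_{G_*}$ has its numerator in a fixed class $\mathcal E$. On any cube, the denominator is bounded below and has bounded derivatives. Hence $\|g_G-g_{G_*}\|_{C^r(B)}\lesssim V$. Class probabilities are bounded below, so $H\lesssim V\le\sqrt2H$.

For $H>0$, the functions $\psi_G=(\sqrt{g_G/g_{G_*}}-1)/H$ are therefore bounded in every $C^r(B)$. Multiply them by a smooth cutoff equal to one on the support of $X$, and expand in the Fourier basis $(\chi_\nu)$ of a larger cube. The coefficients are dominated by one summable sequence $(c_\nu)$. With $P_n$ the empirical law and $P$ the true law,
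$$\sup_G|(P_n-P)\psi_G|\le S_n:=\sum_{\nu,s}c_\nu\big|(P_n-P)\big(\chi_\nu(X)\mathbf 1_{Y=s}\big)\big|.$$
We have $\mathbb ES_n\lesssim n^{-1/2}$, and one observation changes $S_n$ by $O(1/n)$. The bounded differences inequality gives $\mathbb P(S_n>C\sqrt{(1+u)/n})\le e^{-u}$.

Finally, $\log z\le2(\sqrt z-1)$ and $P\psi_G=-H$ give
$$\ell_n(G)-\ell_n(G_*)\le2nH(S_n-H)\le nS_n^2/2.\tag{7}$$
This is trivial when $H=0$. The left side is non-negative at the MLE, so $H\le S_n$ there. ∎

## C Proofs for the Identifiability

### C.1 Key Lemmas

We work in the lifted variables and allow some limiting objects.

- A *partial expert* is a softmax of affine functions with rational slopes over a non-empty set of classes, extended by zero.
- A *target* is $\sum_jp_j^*c_j$. Here $c_j=f_j^*=\mathrm{Softmax}(h_j^*)$ for $j$ in a set $J$ of blocks, and $c_j$ is a constant probability vector for $j\notin J$.
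- A *representation* is an identity $\sum_ip_if_i=\sum_jp_j^*c_j$ for all $y$, with partial experts $f_i$ and gates of rational slope.

After clearing the denominators of the slopes, all exponential sums lie in a Laurent polynomial ring over $\mathbb C$, which has unique factorization.

**Lemma C.1.** *Let $Z$ be a Laurent polynomial with $K\ge3$ terms and affinely independent exponents. Then $Z$ is prime. A non-zero multiple of $Z$ with at most $K$ terms equals $Z$ times a single term.*

*Proof.* Divide by one term and pass to a finer exponent lattice. In suitable variables $Z$ becomes $1+c_1\zeta_1^L+\dots+c_{K-1}\zeta_{K-1}^L$, with all $c_s\neq0$. The part free of $\zeta_1$ is non-constant. It is square-free, since a repeated factor would divide $\zeta_2^{L-1}$. Eisenstein's criterion gives irreducibility, which descends to the original ring because the units of both rings are the single terms.

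The Newton polytope of a product is the Minkowski sum of those of its factors. A non-zero multiple with at most $K$ terms therefore has $K$ affinely independent exponents. It is thus irreducible too. ∎

For $j\in J$, define a set $I_j$ of atoms and matrices $\Sigma_i$ as follows.

- If $K\ge3$, then $i\in I_j$ when $f_i=\Sigma_if_j^*$ for a permutation matrix $\Sigma_i$.
- If $K=2$, we write logits as scalars. Then $i\in I_j$ when $f_i$ has logit $\lambda_ih_j^*$ for an odd integer $\lambda_i$, and we set $\Sigma_i=\lambda_i^{-1}\mathrm{Id}$.

The sets $I_j$ are disjoint. Let $u=\exp(h_j^*)\in\mathbb R^K$ and $Z=\sum_su_s$, and fix a non-zero integer direction $\xi$ in block $j$. For real $y$, $Z(y+\lambda\xi)$ is a Laurent polynomial in $e^\lambda$ with at least two terms. Choose a complex root $\lambda$ depending only on $h_j^*$. For $K=2$, choose the one that makes the logit equal to $\pi\sqrt{-1}$. Put $y^\circ=y+\lambda\xi$ and $z=u(y^\circ)$. The vector $z$ has non-zero entries and depends only on $h_j^*$.

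**Lemma C.2.** *The following hold for every representation, including those with $k_*=1$.*

*(a) The vector $D_*\sum_{I_j}m_i\Sigma_iu-Dm_j^*u$ vanishes at $y^\circ$. If $K\ge3$, its entries are divisible by $Z$.*

*(b) Fix $A\subset I_j$. Suppose that for each value of $h_j^*$ there are positive $w_i$, of sum at most one, with $\sum_Aw_i\Sigma_iz=z$. Then their sum is one, and $f_i=f_j^*$ for all $i\in A$.*

*(c) If block $j$ is flat along $\xi$, then at every real $y$,*
$$\sum_{I_j}p_i\Sigma_iz=p_j^*z,\qquad\text{and hence}\qquad\sum_{I_j}p_i\ge p_j^*.\tag{8}$$
*If moreover $I_j=\{i\}$, then $p_i=p_j^*$ and $f_i=f_j^*$.*

*Proof.* (a) Start from $D_*\sum_im_if_i=D\sum_{j'}m_{j'}^*c_{j'}$. For $K\ge3$, Lemma C.1 shows that the prime $Z$ divides only the denominators of $c_j$ and of the experts in $I_j$. This gives the divisibility.

For $K=2$, fix the other coordinates at real values outside finitely many hyperplanes. A fitted expert then has a pole at $h_j^*=\pi\sqrt{-1}$ exactly when it belongs to $I_j$, and its first coordinate has residue $1/\lambda_i$. Compare residues and extend by continuity.

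(b) Since $\|\Sigma_iz\|\le\|z\|$, strict convexity of the Euclidean norm gives $\sum w_i=1$ and $\Sigma_iz=z$. For $K=2$ this means $\lambda_i=1$.

For $K\ge3$, if $\Sigma_i\ne\mathrm{Id}$, then $z_s=z_{s'}$ for a fixed pair $s\ne s'$ and all $h_j^*$. Fix unequal values of these two logits and vary a third. The equation $z_s=z_{s'}$ confines $\lambda$ to a countable set. But each $\lambda$ is a root for at most one value of the third logit, a contradiction.

(c) Passing from $y$ to $y^\circ$ multiplies all $m_i$ by the same factor, so (a) gives (8). If $I_j=\{i\}$, taking norms gives $\alpha p_i=p_j^*$ for a constant $\alpha\le1$. Since $\sup p_j^*=1$, we have $\alpha=1$, and (b) applies. ∎

**Lemma C.3.** *(a) Suppose block $j\in J$ is full. Then there are $K$ disjoint sets of atoms, called fibres, each with a common gate slope in block $j$. Each fibre represents a target in which $c_j$ is replaced by a vertex of the simplex. It uses the same $m_i$, with each expert restricted to a subset of the classes. Membership in $I_{j'}$ for $j'\ne j$ is unchanged.*

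*(b) Suppose some constant $c_j$ is a vertex. Then every representation has an atom outside $\bigcup_{j'\in J}I_{j'}$, and has at least $|J|+1$ atoms. If a block in $J$ is full, it has at least $K|J|$ atoms.*

*Proof.* (a) The gate slopes in block $j$ span a polytope of dimension $K-1$. Choose $K$ of its vertices, and let each fibre consist of the atoms at one vertex. Go to infinity along a direction with distinct entries that exposes this vertex. Only the fibre survives, and $f_j^*$ tends to a vertex of the simplex. An expert is unchanged if it does not depend on block $j$, or if its limit has full support. This gives the last assertion.

(b) With the expert blocks fixed, the experts in $\bigcup I_{j'}$ are fixed interior points of the simplex. The target tends to a vertex as $p_j^*\to1$, so another atom is needed.

For the count, use induction on $|J|$, the case $J=\emptyset$ being trivial. If all blocks in $J$ are flat, each $I_{j'}$ is non-empty by (8). Otherwise (a) and the induction hypothesis give at least $K|J|\ge|J|+1$ atoms. ∎

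**Lemma C.4.** *Suppose that $\sum_ip_if_i=f:=\mathrm{Softmax}(h)$ on a single block, with fewer than $2K$ atoms and with experts of full support. If the distinct gate slopes are affinely independent, then every $f_i$ equals $f$.*

*Proof.* Deleting the atoms with $f_i=f$ preserves $\sum_im_i(f_i-f)=0$. Suppose some atoms remain. Each gate slope is a vertex of the convex hull of the slopes. So each $p_i$ stays bounded below along an open cone of directions. Also $p_if_i\le f$ coordinatewise.

*Case $K=2$.* Write the first coordinate of $f_i$ as $\sigma(\lambda_ih+c_i)$. Comparing tails along the cone gives $\lambda_i\ge1$. Call $(\pi\sqrt{-1}-c_i)/\lambda_i$ its first pole. This is not a pole of any different logistic function with slope in $(0,\lambda_i]$.

Let $F$ be a fitted expert with the largest slope $\lambda$, and let $A$ be the sum of the gates that carry it. Then $A$ vanishes at the first pole of $F$. Hence $A$ has two terms with positive coefficients, whose slopes differ by an odd multiple of $\lambda$. It follows that $A$ vanishes at every pole of $F$, so $AF$ is entire.

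There are at most three atoms, and not all carry $F$, because $F\ne f$. So exactly one other atom exists. Nothing can cancel its first pole, a contradiction.

*Case $K\ge3$.* Suppose $f_{is}=f_{\tau(s)}$ for a permutation $\tau$ and all $s$. Then $\xi_{\tau(s)}\le\xi_s$ for all $s$ and all $\xi$ in an open cone, which forces $\tau=\mathrm{id}$. So no remaining expert is a permutation of $f$.

By Lemma C.2(a), $Z$ divides $D$. Since $D$ has at most $K$ terms, Lemma C.1 gives $p_i=w_ie^{h_{\ell_i}}/Z$ with constants $w_i>0$, and every class occurs among the $\ell_i$. Let $B_{is}$ be the linear part of the $s$th logit of $f_i$, and let $\phi_i=\max_sB_{is}$. From $p_if_i\le f$ we obtain
$$B_{is}(\xi)-\phi_i(\xi)\le\xi_s-\xi_{\ell_i}\qquad\text{for all }s,\xi.\tag{9}$$
If $B_{i1},\dots,B_{iK}$ agree at $\xi$, then (9) at $\pm\xi$ shows that $\xi$ is constant. These forms are thus affinely independent, and the denominator of $f_i$ is prime.

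Group together the atoms whose experts agree up to a permutation. By Lemma C.1, the denominator of a group divides neither $Z$ nor the denominator of another group. It therefore divides the first coordinate of the numerator of $\sum m_if_i$ over that group. This is a sum of one positive term per atom, so each group has at least $K$ atoms. Hence there is only one group, and we may write $B_{is}=B_{\tau_i(s)}$ and $\phi_i=\phi$.

By (9), $\phi$ is linear on each cone where one coordinate $\xi_\ell$ is largest. That cone is generated by the $-e_s$ with $s\ne\ell$, so $\phi$ is determined by the $K$ values $\phi(-e_s)$. It follows that $\phi$ equals $c\max_s\xi_s$ plus a linear form. Here $c>0$, since $\phi$ is convex and not linear.

After subtracting that form and relabelling, $B_r(\xi)=c\xi_r$. Now (9) at $\xi=-e_s$ gives $\tau_i(s)=s$ for every $s\ne\ell_i$. So all $\tau_i$ are the identity. The remaining experts then coincide, and so they equal $f$, a contradiction. ∎

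### C.2 Proof of Proposition 2.2, Cases 1 and 3

**All blocks are flat.** This covers case 3. Summing (8) over $j$ shows that all its inequalities are equalities, and that the $I_j$ exhaust the atoms. By Lemma C.2(b), $f_i=f_j^*$ on $I_j$. Moreover $\sum_{I_j}m_i/m_j^*=D/D_*$ for every $j$. Collecting equal slopes gives (1).

**Some block is full.** Say it is block 1, with fibres $F_1,\dots,F_K$. Each fibre has at least $k_*$ atoms, by Lemma C.3. So $G$ has $Kk_*+\nu$ atoms, where
$$0\le\nu<\min\{K,k_*-2\}.$$

*Step 1: the gates in each fibre.* A fibre has at most $k_*+\nu<K(k_*-1)$ atoms. By Lemma C.3(b), the blocks $j\ge2$ are flat in its representation. Each fibre therefore meets every $I_j$ with $j\ge2$, and also has an atom outside these sets. Consequently,
$$\sum_{j\ge2}(|I_j|-K)\le\nu<k_*-1.$$
Some $I_j$, say $I_2$, thus consists of exactly one atom from each fibre. By Lemma C.2(c), these atoms have expert $f_2^*$. If the one in $F_v$ has gate $Q_vm_2^*$, the same lemma gives $\sum_{F_v}m_i=Q_vD_*$. So $F_v$ splits into groups $\mathcal C_{vj}$ whose gates have the form (1).

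*Step 2: there are no other atoms.* Let $E=D-D_*\sum_vQ_v$ be the sum of the gates outside the fibres. There are at most $\nu\le K-1$ of them, so they share a slope along some non-zero integer direction $\xi$ in block 2. Lemma C.2(a), applied to all of $G$ with $j=2$, gives $E(y^\circ)=0$. But $E(y^\circ)$ is a non-zero multiple of $E(y)$, which is positive unless the sum is empty.

*Step 3: the experts for $j\ge2$.* Apply (8) to the representation given by $F_v$, in which $p_i=w_ip_{j'}^*$ for $i\in\mathcal C_{vj'}$. Let $p_j^*\to1$ with $h_j^*$ fixed. This gives $\sum_{I_j\cap\mathcal C_{vj}}w_i\Sigma_iz=z$. By Lemma C.2(b), every expert in $\mathcal C_{vj}$ is $f_j^*$.

*Step 4: the experts for $j=1$.* Cancelling the atoms of Step 3 leaves
$$\sum_v\sum_{i\in\mathcal C_{v1}}w_iQ_v(f_i-f_1^*)=0.$$
This involves at most $K+\nu<2K$ atoms. Since block 1 is full, the slopes of $Q_1,\dots,Q_K$ in it are affinely independent. Lemma C.4, applied with the other coordinates fixed arbitrarily, gives $f_i=f_1^*$. So $G$ is a replica. ∎

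### C.3 Proof of Proposition 2.2, Case 2

All targets in this subsection have a constant $c_j$ in the interior of the simplex.

*Step 1. If $J=\emptyset$ and another constant is a vertex, every representation has more than $k_*/K$ atoms.*

Suppose the target were invariant along a non-zero direction of $t$. It would equal its limits at both ends. These depend on disjoint sets of the $t_j$, so the target would be constant, which it is not.

Fix the coordinates other than $t$. A representation with $k'$ atoms is a function of at most $k'K-1$ affine forms: $k'-1$ gate differences and at most $K-1$ logit differences per expert. Their linear parts must span a space of dimension $k_*-1$. If $k'K\le k_*$, they are therefore linearly independent. Then, along almost every direction, one gate and one of its classes dominate, and the representation tends to a vertex. But the target has an interior limit along an open cone of directions.

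*Step 2. If $J\ne\emptyset$, every representation has at least $k_*$ atoms, and more if a block in $J$ is full.*

If block $j$ is flat, the first coordinate of (8) gives
$$p_j^*=\sum_{I_j}\alpha_ip_i,\tag{10}$$
with non-zero complex $\alpha_i$ depending only on $h_j^*$. By (F), the $p_i$ cannot all be constant along a non-zero direction of $t$. The gate slopes in $t$ thus affinely span dimension $k_*-1$, which requires $k_*$ atoms.

If a block is full, each of its $K$ fibres has more than $k_*/K$ atoms. This follows from Step 1 when $|J|=1$, and by induction on $|J|$ otherwise.

*Step 3: conclusion.* Since $k\le k_*$, all active blocks are flat, and $G$ has exactly $k_*$ atoms, with affinely independent gate slopes in $t$.

Fix an active $j$, and suppose $I_j$ contains two atoms $i$ and $i'$. Choose a direction of $t$ along which $m_i$ has the strictly largest slope and $m_{i'}$ the strictly smallest. By (10), $p_j^*$ has the non-zero limits $\alpha_i$ and $\alpha_{i'}$ at the two ends. This contradicts (F).

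So $I_j$ is a singleton, and Lemma C.2(c) gives $D=Q_1D_*$ for a single exponential $Q_1$. After relabelling, $p_l=p_l^*$ for every $l\in[k_*]$. As $t_l\to\infty$, the expert $f_l$ must tend to the interior point $f_l^*$. A softmax of affine functions with an interior limit along a line is constant on that line. Hence $f_l=f_l^*$ for every $l$, and $G$ is a replica. ∎
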